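# MAKING DIFFERENTIABLE INDEXERS CONVEX: BICRITERIA GUARANTEES FOR PARTITION ENTROPY AND RECALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative retriever is limited by its index, the assignment of items to buckets. W. Li et al. (2025) formulated index construction as the minimization of Average Partition Entropy (APE) over balanced indices, and proposed a heuristic for it. We give a randomized polynomial-time algorithm, **SCI**, with guarantees on every dataset. For fixed $\alpha>1$ and $\delta>0$, it builds buckets of at most $z^\alpha$ items. Their expected APE is at most $\alpha/(\alpha-1)+\delta$ times the optimum for buckets of size $z$, plus a constant. Under the planted dense subhypergraph conjecture, the factor $\alpha/(\alpha-1)$ is the best possible in polynomial time for every $\alpha\ge2$. The method also controls recall. If some index with buckets of size $z$ reaches recall $R$ with $b_0$ probes, then SCI reaches expected recall $R-\delta$ with buckets of size $O(z^\alpha)$ and a number of probes polynomial in $b_0$. At the cost of a further factor of four in APE, a single tree serves all layers at once. All guarantees concern the given dataset and an ideal decoder.

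## 1 INTRODUCTION

Generative retrieval stores items in buckets, names each bucket by a token sequence, and trains a decoder to produce the names that suit a query. If the relevant items of a query are scattered over many buckets, no decoder can collect them with a small beam. This paper asks how good an index can be computed efficiently.

### 1.1 PRIOR METHODS AND LIMITATIONS

Early systems cluster pre-trained item embeddings (Tay et al., 2022; Rajput et al., 2023). URI (W. Li et al., 2025) learns the index from query–item interactions instead. Its authors introduced APE, the least cross-entropy that a decoder can attain on an index, and defined the optimal index as the balanced minimizer of APE. They approach it layer by layer with a differentiable imitation of EM.

Their theorem concerns random interactions. It says that a greedy step recovers an index from the query distributions which that same index induces. It does not compare any index with the optimum. Section 5.4 shows that the greedy step can stall far from the optimum, and that even exact layer-by-layer optimization can end far from it.

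### 1.2 OUR SOLUTION

We propose the Shortlisted Convex Indexer, **SCI**. Every token receives a shortlist of $w$ items, chosen by personalized PageRank, and may be assigned only to those items. This enforces the bucket capacity without a balance loss. We then reverse the sign of URI's commitment loss, which makes the objective convex. Items commit to tokens once, at the end, using shared random noise.

The main difficulty is that the shortlists are computed without knowing the optimal index, and none of them need contain an optimal bucket. We prove that they always support a good *soft* index. The proof runs a walk inside the optimal buckets and changes token whenever the walk leaves the current shortlist. A change of token costs about $\ln z$ nats, and a potential argument bounds the rate of changes by about $\mathrm{OPT}/\ln(w/z)$. For $w=z^\alpha$, this adds about $\mathrm{OPT}/(\alpha-1)$ to the cost.

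### 1.3 OUR CONTRIBUTIONS

- We approximate the optimal APE within a constant factor and an additive constant, using buckets of size $z^\alpha$ (Theorem 1). With buckets of size exactly $z$, the additive error is $O(\sqrt{(\mathrm{OPT}+1)\ln 2z})$ (Corollary 1).
- We approximate the optimal recall within any additive constant, using polynomially larger buckets and polynomially more probes (Theorem 2).
- We compute one ordering of the items that gives a bicriteria APE guarantee at every layer of every balanced tree shape (Theorem 3).
- Under the planted dense subhypergraph conjecture, we show that for $\alpha\ge2$ both the APE factor and the probe exponent needed for constant recall are optimal (Theorem 4). For $1<\alpha<2$, a gap between $2$ and $\alpha/(\alpha-1)$ remains.

To our knowledge, these are the first constant-factor bicriteria guarantees for this task on arbitrary datasets.

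## 2 RELATED WORK

**Learned Indices** JTM (Zhu et al., 2019), Deep Retrieval (Gao et al., 2021) and IRLI (Gupta et al., 2021) alternate between fitting a model and reassigning items. Du et al. (2024) relate indexing to the information bottleneck. Fu et al. (2026) show that a frozen index can be much worse than a jointly optimal one, and Z. Li et al. (2026) use a balancing procedure that converges to a stationary point. These results do not bound the distance between the computed index and the best one.

**Graph Partitioning** The closest algorithmic work is by Oveis Gharan & Trevisan (2012) and Kwok & Lau (2012), building on Andersen et al. (2006) and Arora et al. (2010). If a graph has a set of volume $v$ and conductance $\phi$, they find a set of volume $O(v^{1+\epsilon})$ and conductance $O(\sqrt{\phi/\epsilon})$. We borrow their idea that polynomial slack in size pays for the small probability that a walk stays inside a good set. Steurer (2010) studies conductance close to one. Conductance controls the arithmetic mean of the query mass kept in a bucket, whereas APE requires control of the geometric mean, over a whole partition. Bansal et al. (2011) obtain logarithmic-factor approximations for graph partitioning with constant slack. The number of buckets touched by a query is optimized heuristically by Kabiljo et al. (2017), and related hypergraph cut objectives are hard to approximate (Papp et al., 2022).

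**Information-Theoretic Tools** Clustering by mutual information goes back to Tishby et al. (1999) and Dhillon et al. (2003). The approximation algorithms of Chaudhuri & McGregor (2008) and Cicalese et al. (2019) treat other objectives and impose no capacities. Our convergence proof is the standard one for alternating minimization and relatively smooth functions (Csiszár & Tusnády, 1984; Bauschke et al., 2017). Our rounding bounds are variants of the strong functional representation lemma and the Poisson matching lemma (C. T. Li & El Gamal, 2018; C. T. Li & Anantharam, 2021). C. T. Li (2026) gives the sharp asymptotic constant in the former. We prove the forms we need for completeness. The new ingredients are the shortlist relaxation, its analysis in Lemma 1, and the reduction in Theorem 4.

## 3 TWO MEASURES OF INDEX: APE AND RECALL

A dataset is a distribution $p(x,y)$ on finitely many queries $x$ and $N\ge2$ items $y$, and $(X,Y)$ denotes a sample from it. In a *uniform* dataset, which is the setting of W. Li et al. (2025), $X$ is uniform and $Y$ is uniform on the positive items of $X$. Items of probability zero are given singleton buckets and otherwise ignored. Logarithms are natural.

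An index $\mathrm{Idx}$ maps items to buckets. It has *capacity* $z$ if no bucket has more than $z$ items. Let $\mathcal Q_x$ be the law of $\mathrm{Idx}(Y)$ given $X=x$. Define

$$\mathrm{APE}(\mathrm{Idx})=\mathbb E\,H(\mathcal Q_X)=H(\mathrm{Idx}(Y)\mid X),\qquad \mathrm{Rec}_b(\mathrm{Idx})=\mathbb E\max_{|C|\le b}\mathcal Q_X(C).$$

Thus $\mathrm{Rec}_b$ is the best recall of a candidate set made of $b$ buckets per query.

Suppose every bucket of $\mathrm{Idx}$ meets at most $j$ buckets of $\mathrm{Idx}'$. Then $H(\mathrm{Idx}'(Y)\mid\mathrm{Idx}(Y))\le\ln j$, and any $b$ buckets of $\mathrm{Idx}$ are covered by $jb$ buckets of $\mathrm{Idx}'$. Hence

$$\mathrm{APE}(\mathrm{Idx}')\le \mathrm{APE}(\mathrm{Idx})+\ln j,\qquad \mathrm{Rec}_{jb}(\mathrm{Idx}')\ge\mathrm{Rec}_b(\mathrm{Idx}).\tag{1}$$

In particular, we can list the buckets of a capacity-$w$ index consecutively and cut the list into blocks of $w$ items. This balances the index, adds at most $\ln2$ to APE, and at most doubles the number of probes.

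## 4 METHODOLOGY

### 4.1 PROBLEM FORMULATION AND MOTIVATION

Our benchmarks range over all indices of capacity $z$:

$$\mathrm{OPT}(z)=\min \mathrm{APE}(\mathrm{Idx}),\qquad \mathrm{REC}(z,b_0)=\max\mathrm{Rec}_{b_0}(\mathrm{Idx}).$$

For $z=N/k$, they are at least as demanding as the best even allocation into $k$ buckets.

A *soft index* $f$ gives each item a distribution $f_y$ over tokens. It induces the query distributions $q_x=\sum_y p(y|x)f_y$. For $\varepsilon\ge0$, put

$$J_\varepsilon(f)=\mathbb E\sum_u f_Y(u)\ln\frac{f_Y(u)}{q_X(u)+\varepsilon f_Y(u)}.\tag{2}$$

The loss $J_0=\mathbb E\,\mathrm{KL}(f_Y\|q_X)$ is the cross-entropy from items to queries *minus* the item entropy that URI adds as a commitment loss. It equals APE when every $f_y$ is one-hot. A positive $\varepsilon$ caps the loss of a query–item pair at $\ln(1/\varepsilon)$, which lets the index give up on some pairs when the goal is recall.

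The function $J_\varepsilon$ is convex. Without constraints, however, it is minimized by giving all items the same distribution. We need convex constraints that prevent this collapse and still admit a good solution.

### 4.2 CONVEX PROGRAM AS INDEXER

SCI takes an integer capacity $w$, a restart probability $\lambda\in(0,1/2]$, a smoothing parameter $\varepsilon$, and a number of steps $T$. There is one token for each item, and we identify the two.

**Shortlists** Form the item–query–item walk and its PageRank matrix:

$$P(y,y')=\sum_xp(x|y)p(y'|x),\qquad \Pi=\lambda\sum_{t\ge0}(1-\lambda)^tP^t.$$

The shortlist $A_u$ consists of $u$ and the $w-1$ other items $y$ with the largest $\Pi(u,y)$. If $w\ge N$, it contains all items. The rows of $\Pi$ sum to one, so

$$\Pi(u,y)\le 1/w\quad\text{for all }y\notin A_u.\tag{3}$$

A soft index is *admissible* if $f_y(u)=0$ whenever $y\notin A_u$.

**Training** Start with $f^0_y$ uniform on $\{u:y\in A_u\}$. Perform $T$ updates on these entries, normalizing over $u$:

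$$f^{t+1}_y(u)\ \propto\ f^t_y(u)\exp\Big(-\frac1{p(y)}\frac{\partial J_\varepsilon}{\partial f_y(u)}(f^t)\Big).\tag{4}$$

For $\varepsilon=0$, this is the EM update $f_y^{t+1}(u)\propto\exp\big(\sum_xp(x|y)\ln q^t_x(u)\big)$.

**Assignment** Draw one independent $\xi_u\sim\mathrm{Exp}(1)$ per token, shared by all items. With $f=f^T$, set

$$\mathrm{Idx}(y)=\arg\min_u\ \xi_u/f_y(u).\tag{5}$$

Bucket $u$ is contained in $A_u$, so the output always has capacity $w$.

Three lemmas analyze the three stages. For an integer $1\le z<\lambda w$, write

$$\theta=\ln\frac1{1-\lambda},\qquad \beta=\frac{\ln w}{\ln(\lambda w/z)},\qquad \Psi(t)=t+\min\{2\sqrt t,\ 1+\ln(1+t)\}.$$

If $w\ge(z/\lambda)^\alpha$ with $\alpha>1$, then $\beta\le\alpha/(\alpha-1)$.

**Lemma 1** (Shortlists suffice). *Let $\mathrm{Idx}^*$ have capacity $z<\lambda w$ and query distributions $\mathcal Q^*_x$. Put $B=\mathrm{Idx}^*(Y)$ and $m=\mathcal Q^*_X(B)$. Let $S$ be an event determined by $(X,B)$, with probability $R>0$. Then some admissible $f$ satisfies*

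$$\mathbb E\big[\mathbf 1_S\,\mathrm{KL}(f_Y\|q_X)\big]\le\beta\Big(\mathbb E\big[\mathbf 1_S\ln\tfrac1m\big]+\theta+R\ln\tfrac1R\Big).$$

**Lemma 2** (Global convergence). *Every admissible $f$ satisfies $J_\varepsilon(f^T)\le J_\varepsilon(f)+(\ln N)/T$.*

**Lemma 3** (Rounding). *For every soft index $f$ and integer $b\ge2$, rule (5) gives*

$$\mathbb E\,\mathrm{APE}(\mathrm{Idx})\le\Psi(J_0(f)),\qquad \mathbb E\,\mathrm{Rec}_b(\mathrm{Idx})\ge1-\frac{J_{1/b}(f)+3/2}{\ln b}.$$

The proofs are in Appendices B–D.

### 4.3 INFERENCE

Place the buckets at the leaves of any tree of uniform depth, and run beam search of width $b'$ with exact prefix probabilities. A bucket of mass greater than $1/b'$ survives, because each of its prefixes has at least that mass and fewer than $b'$ prefixes per layer do. The resulting recall is therefore at least $\mathrm{Rec}_b-b/b'$ for every $b$.

### 4.4 COMPLEXITY ANALYSIS

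We count real arithmetic operations, including exponentials, logarithms and random draws. The shortlists require forming $P$, inverting one $N\times N$ matrix, and sorting its rows. If each item has at most $d$ queries, an update costs $O(Nwd)$. Our applications use $O(\ln N)$ updates. Assignment costs $O(Nw)$.

## 5 ANALYSIS

We address four questions.

**RQ1** How close is SCI to the best index?

**RQ2** Can one tree be good at all layers?

**RQ3** Can an efficient algorithm do better?

**RQ4** Do greedy EM and layer-by-layer construction have similar guarantees?

### 5.1 OVERALL GUARANTEES

The following results answer **RQ1**. Their proofs are in Appendix E.

**Theorem 1** (APE). *On every dataset, SCI with $\varepsilon=0$ returns an index of capacity $w$ such that, for every $z<\lambda w$,*

$$\mathbb E\,\mathrm{APE}(\mathrm{Idx})\le\Psi\Big(\beta\,(\mathrm{OPT}(z)+\theta)+\frac{\ln N}T\Big).$$

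**Theorem 2** (Recall). *Let $b\ge2$ be an integer. On every dataset, SCI with $\varepsilon=1/b$ and $T\ge2\ln N$ returns an index of capacity $w$ such that, for every $z<\lambda w$ and every integer $b_0\ge1$,*

$$\mathbb E\,\mathrm{Rec}_b(\mathrm{Idx})\ge\Big(1-\beta\,\frac{\ln b_0}{\ln b}\Big)\mathrm{REC}(z,b_0)-\frac{4\beta}{\ln b}.$$

Thus $b\ge(e^4b_0)^{\beta/\delta}$ probes lose at most $\delta$ in recall. Moreover, if $\kappa>\beta$ are fixed and $b_0$ is large, then $b_0^\kappa$ probes already keep a $1-\beta/\kappa$ fraction of the optimal recall, up to a vanishing error.

**Corollary 1.** *The following can be computed in randomized polynomial time on every dataset.*

*(a) For fixed $\alpha>1$ and $\delta>0$, and any given $z$, an index of capacity $z^\alpha$ with*

$$\mathbb E\,\mathrm{APE}\le\Big(\frac\alpha{\alpha-1}+\delta\Big)\mathrm{OPT}(z)+C_{\alpha,\delta}.$$

*(b) For $k$ dividing $N$, an allocation into $k$ buckets of exactly $z=N/k$ items with*

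$$\mathbb E\,\mathrm{APE}\le\mathrm{OPT}(z)+2\Delta+O(\ln(2+\Delta)),\qquad \Delta=\sqrt{(\mathrm{OPT}(z)+1)\ln 2z}.$$

Part (b) applies to the problem exactly as W. Li et al. (2025) posed it.

### 5.2 MULTI-LAYER INDICES

For **RQ2**, we construct one ordering that serves all bucket sizes.

**Theorem 3.** *On every dataset, a randomized polynomial-time algorithm returns an ordering of the items with the following property, with probability at least $1-1/N$. For all positive integers $z,w$ with $2z<w\le N$, cutting the ordering into consecutive blocks of $w$ items (the last may be shorter) gives*

$$\mathrm{APE}\le4\,\Psi\Big(\frac{\ln w}{\ln(w/(2z))}\,(\mathrm{OPT}(z)+1)\Big)+5.$$

See Appendix E for the proof. If $k^L$ divides $N$, cut the ordering into $k^L$ equal blocks and write the block numbers in base $k$. This gives perfectly balanced identifiers of length $L$, and the bound holds at every layer. The competing indices at different layers need not be nested.

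### 5.3 OPTIMALITY ANALYSIS

For **RQ3**, we use the log-density threshold of Bhaskara et al. (2010). Fix an integer $r\ge3$ and constants $0<\gamma<1/2$ and $0<a'<a<1$. Consider two random $r$-uniform hypergraphs on $n$ vertices.

- *Null:* each $r$-set is an edge independently with probability $p_0=n^{-(r-1-a)}$.
- *Planted:* each vertex joins a hidden set independently with probability $n^{\gamma-1}$. Edges then appear independently, with probability $p_1=n^{-\gamma(r-1-a')}$ inside the hidden set and $p_0$ elsewhere.

**Conjecture 1** (Planted dense subhypergraph). *For all such parameters, the acceptance probabilities of any randomized polynomial-time test on the two models differ by $o(1)$.*

This is the randomly planted, vanishing-advantage form of the Hypergraph Dense versus Random conjecture. It is a stronger assumption than the adversarial form stated by Chlamtáč et al. (2017). As evidence, Dhawan et al. (2023, Theorem 2.2) prove that no polynomial of degree $n^{o(1)}$ weakly separates these two models.

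**Theorem 4.** *Assume Conjecture 1. Fix $\alpha\ge1$ and $\kappa\ge1$, with $\kappa<\alpha/(\alpha-1)$ if $\alpha\ge2$, and $\kappa<2$ otherwise. No randomized polynomial-time algorithm performs either of the following tasks with probability at least $1/2$ on all uniform datasets.*

*(a) Given $z$, find an index of capacity $z^\alpha$ with $\mathrm{APE}\le\kappa\,\mathrm{OPT}(z)+\delta\ln N$. Here $\delta>0$ is a suitable constant depending on $\alpha$ and $\kappa$.*

*(b) Given $z$ and $b_0$ with $\mathrm{REC}(z,b_0)\ge1-\delta$, find an index of capacity $z^\alpha$ with $\mathrm{Rec}_{\lfloor b_0^\kappa\rfloor}\ge\delta$. Here $\delta\in(0,1)$ is any constant.*

See Appendix F for the proof. Both measures can be evaluated in polynomial time, so repetition turns our bounds in expectation into bounds with high probability, at an arbitrarily small additive loss. Under Conjecture 1 and for $\alpha\ge2$, the number $\alpha/(\alpha-1)$ is therefore the exact threshold both for the APE factor and for the probe exponent at which constant recall becomes attainable.

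### 5.4 CASE STUDY

Two examples answer **RQ4** in the negative. They concern idealized versions of URI's two ingredients, with exact distributions $\mathcal Q_x$.

**Proposition 1.** *(a) Consider the greedy step that moves each item $y$ to the heaviest token of $\mathbb E[\mathcal Q_X\mid Y=y]$. For every $z\ge3$, there is a uniform dataset with $\mathrm{OPT}(z)=0$ on which this step fixes a balanced index of capacity $z$ and APE $\ln(z-1)$.*

*(b) Consider the binary tree built by halving every node so as to minimize the APE of the next layer exactly. For all powers of two $w\ge z\ge2$, there is a uniform dataset with $\mathrm{OPT}(z)\le\ln2$ on which every layer of capacity $w$ has APE at least $\frac13\ln z$.*

See Appendix G for the proof. In (b), no amount of slack in the capacity helps.

## 6 CONCLUSION AND FUTURE WORK

PageRank shortlists turn index construction into a convex problem. With polynomial slack in the bucket size, and in the number of probes for recall, its rounded solution competes with the best index on every dataset. The resulting constant is conditionally optimal for $\alpha\ge2$. The best constant for $1<\alpha<2$ remains open. Our analysis also treats the distributions $f_y$ and $q_x$ as free tables. Whether a Transformer of limited size can realize them, and generalize to unseen queries, is a separate question.

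# APPENDIX

## A NOTATIONS

| Notation | Description |
|:---:|:---|
| $z,\ b_0$ | Capacity and number of probes of the benchmark |
| $w,\ b$ | Capacity and number of probes of the output |
| $P,\ \Pi$ | Item–query–item walk and its PageRank matrix |
| $A_u$ | Shortlist of token $u$ |
| $f_y,\ q_x$ | Token distributions of an item and a query |
| $\lambda,\ \theta$ | Restart probability and $-\ln(1-\lambda)$ |
| $\beta$ | $\ln w/\ln(\lambda w/z)$ |
| $H_2$ | Binary entropy, in nats |

## B PROOF OF LEMMA 1

Write $h=\mathbb E[\mathbf 1_S\ln(1/m)]$ and $\Gamma=h+\theta+R\ln(1/R)$.

### B.1 CONSTRUCTION

We define a Markov chain on the pairs $(u,y)$ with $y\in A_u$ and $\mathrm{Idx}^*(u)=\mathrm{Idx}^*(y)$. From the state $(U,Y)$, with $B=\mathrm{Idx}^*(Y)$, it moves to $(U',Y')$ as follows.

1. Draw $X\sim p(\cdot|Y)$.
2. If $S$ holds, draw $Y'$ from $p(\cdot|X)$ conditioned on bucket $B$. Otherwise set $Y'=Y$.
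3. If $Y'\in A_U$, set $U'=U$. Otherwise *restart* by setting $U'=Y'$.

If $Y$ has law $p(y)$, then $Y'$ and $Y$ have the same law given $(X,B)$, so $Y'$ also has law $p(y)$. Start from $U=Y\sim p(y)$ and take a limit point of the time-averaged laws. This is a stationary law with item marginal $p(y)$. All expectations below refer to one step from it.

Set $f_y(u)=\Pr(U=u\mid Y=y)$. This soft index is admissible. We have $(X,Y)\sim p$, and $U$ is independent of $X$ given $Y$, so $q_x(u)=\Pr(U=u\mid X=x)$. Let $\rho$ be the probability of a restart. Since $U\in A_U$, we have $\rho=\Pr(U'\ne U)$.

### B.2 COST OF A RESTART

The token $U$ determines $B$, so $q_X(U)=m\Pr(U\mid X,B)$. Hence

$$\mathbb E[\mathbf 1_S\,\mathrm{KL}(f_Y\|q_X)]=h+\mathbb E\Big[\mathbf 1_S\ln\frac{f_Y(U)}{\Pr(U\mid X,B)}\Big].$$

The pair $(X,Y')$ determines $B$ and $S$. On $S$, the item $Y'$ is drawn using $(X,B)$ alone, so $\Pr(U\mid X,Y')=\Pr(U\mid X,B)$. Off $S$, we have $Y'=Y$, so $\Pr(U\mid X,Y')=f_Y(U)$. The last expectation therefore equals

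$$\mathbb E\ln\frac{f_Y(U)}{\Pr(U\mid X,Y')}=H(U\mid X,Y')-H(U\mid Y).$$

By stationarity, $H(U\mid Y)=H(U'\mid Y')$. The difference is thus at most

$$H(U\mid Y')-H(U'\mid Y')\le H(U\mid U',Y')\le H(U\mid U')\le H_2(\rho)+\rho\ln z.$$

The final step is Fano's inequality, since $U$ and $U'$ lie in the same bucket of $\mathrm{Idx}^*$. The inequality $1+\ln t\le t$ gives $H_2(\rho)\le\rho\ln(e/\rho)\le\rho\ln(1/\lambda)+\lambda$. Since $\lambda\le\theta$, we conclude that

$$\mathbb E[\mathbf 1_S\,\mathrm{KL}(f_Y\|q_X)]\le\Gamma+\rho\ln(z/\lambda).\tag{6}$$

### B.3 RATE OF RESTARTS

Let $O_u$ be the set of items that share the bucket of $u$ in $\mathrm{Idx}^*$ but lie outside $A_u$. For $\zeta>0$, define the potential

$$g_u(y)=\zeta+\frac1\lambda\sum_{v\in O_u}\Pi(y,v).$$

From $\Pi=\lambda I+(1-\lambda)P\Pi$, we get $g_u=\mathbf 1_{O_u}+(1-\lambda)Pg_u+\lambda\zeta$. Together with (3), this gives

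$$Pg_u\le e^\theta g_u,\qquad g_u\ge1\text{ on }O_u,\qquad g_u(u)\le\zeta+\frac z{\lambda w}.\tag{7}$$

On $S$, step 2 selects an item $y'$ of bucket $B$ with probability $p(y'|X)/m$. Therefore

$$\mathbb E[\mathbf 1_S\,m\,g_U(Y')\mid U,Y]\le(Pg_U)(Y)\le e^\theta g_U(Y).$$

Divide by $g_U(Y)$, average, and apply Jensen's inequality conditionally on $S$:

$$\mathbb E\Big[\mathbf 1_S\ln\frac{m\,g_U(Y')}{g_U(Y)}\Big]\le R\ln\frac{e^\theta}R.$$

Off $S$, we have $g_U(Y')=g_U(Y)$. It follows that $\mathbb E\ln g_U(Y')-\mathbb E\ln g_U(Y)\le\Gamma$. Stationarity lets us replace the second term by $\mathbb E\ln g_{U'}(Y')$, so

$$\mathbb E\ln\frac{g_U(Y')}{g_{U'}(Y')}\le\Gamma.$$

Without a restart, this ratio is $1$. With a restart, $Y'\in O_U$ and $U'=Y'$, so by (7) the ratio is at least $(\zeta+z/(\lambda w))^{-1}$. Letting $\zeta\to0$ yields

$$\rho\ln(\lambda w/z)\le\Gamma.$$

The right side of (6) is therefore at most $\Gamma\big(1+\ln(z/\lambda)/\ln(\lambda w/z)\big)=\beta\Gamma$. ∎

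## C PROOF OF LEMMA 2

Let $\Phi(f)=\sum_{y,u}p(y)f_y(u)\ln f_y(u)$. Its Bregman divergence is $D(f\|f')=\mathbb E\,\mathrm{KL}(f_Y\|f'_Y)$.

We first show that $J_\varepsilon$ and $\Phi-J_\varepsilon$ are convex. Both are continuous on the admissible set, so it suffices to consider a line in its relative interior. For $y\in A_u$ and $p(x,y)>0$, write $s=f_y(u)$ and $q=q_x(u)$, and let dots denote derivatives along the line. The second derivative of $s\ln(s/(q+\varepsilon s))$ is

$$\frac{(\dot sq-s\dot q)^2}{s(q+\varepsilon s)^2}\in\Big[0,\ \frac{\dot s^2}s-\frac{2\dot s\dot q}q+\frac{s\dot q^2}{q^2}\Big].$$

Sum over $y\in A_u$ with weights $p(y|x)$. The last two terms of the upper bound sum to $-\dot q^2/q\le0$. Summing over $u$ and averaging over $x$ gives $0\le\ddot J_\varepsilon\le\ddot\Phi$, as required.

Let $\ell_t$ be the affine tangent to $J_\varepsilon$ at $f^t$. The two convexity statements give

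$$\ell_t(f)\le J_\varepsilon(f)\le\ell_t(f)+D(f\|f^t).$$

By (4), the expression $\ell_t(f)+D(f\|f^t)-D(f\|f^{t+1})$ does not depend on the admissible $f$. Evaluating it at $f^{t+1}$ and at $f$ gives

$$J_\varepsilon(f^{t+1})\le\ell_t(f^{t+1})+D(f^{t+1}\|f^t)\le J_\varepsilon(f)+D(f\|f^t)-D(f\|f^{t+1}).$$

Taking $f=f^t$ shows that $J_\varepsilon(f^t)$ does not increase. For general $f$, sum over $t<T$ and use $D(f\|f^0)\le\ln N$. ∎

## D PROOF OF LEMMA 3

We use the standard properties of exponential clocks. For a fixed item $y$, the minimum $s$ in (5) has law $\mathrm{Exp}(1)$. The winner has law $f_y$ and is independent of $s$. Given both, every other variable $\xi_v-sf_y(v)$ has law $\mathrm{Exp}(1)$.

Fix a query $x$. On the support of $q_x$, set $\tau_v=\xi_v/q_x(v)$. Then $\tau_*=\min_v\tau_v$ also has law $\mathrm{Exp}(1)$. If $p(y|x)>0$ and $u=\mathrm{Idx}(y)$, then

$$\tau_u=s\,f_y(u)/q_x(u).\tag{8}$$

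### D.1 ENTROPY

For $\nu>1$, bound $H(\mathcal Q_x)$ by its cross-entropy against the distribution proportional to $\tau_v^{-\nu}$:

$$H(\mathcal Q_x)\le\nu\sum_yp(y|x)\ln\frac{\tau_{\mathrm{Idx}(y)}}{\tau_*}+\ln\sum_v\Big(\frac{\tau_*}{\tau_v}\Big)^\nu.$$

Since $\mathbb E\ln s=\mathbb E\ln\tau_*$, equation (8) gives $\mathbb E\ln(\tau_{\mathrm{Idx}(y)}/\tau_*)=\mathrm{KL}(f_y\|q_x)$.

Given $\tau_*$ and the token attaining it, every other $\tau_v$ has density at most $q_x(v)$ on $(\tau_*,\infty)$. The sum over $v$ thus has conditional mean at most $1+\tau_*/(\nu-1)$, and hence mean at most $\nu/(\nu-1)$. By Jensen's inequality and averaging over $x$,

$$\mathbb E\,\mathrm{APE}\le\nu J_0(f)+\ln\frac\nu{\nu-1}.$$

The choices $\nu=1+1/\sqrt{J_0(f)}$ and $\nu=1+1/J_0(f)$ give the two bounds in $\Psi$. If $J_0(f)=0$, let $\nu\to\infty$.

### D.2 RECALL

Let query $x$ probe the $b$ tokens with the smallest $\tau_v$. Condition on $\mathrm{Idx}(y)=u$, and put $t=f_y(u)/q_x(u)$. Given $s$, another token $v$ precedes $u$ with probability at most $q_x(v)\tau_u$. By (8), the expected number of tokens preceding $u$ is at most $t$. Markov's inequality gives

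$$\mathbb E\,\mathrm{Rec}_b\ge\mathbb E(1-t/b)_+,$$

where now $t=f_Y(U)/q_X(U)$ with $U\sim f_Y$. For all $t>0$,

$$\ln(1+b/t)\le(1-t/b)_+\ln b+\ln2+\frac1e+\frac1{et}.\tag{9}$$

This is immediate for $t\ge b$. For $t<b$, use $\ln(1+b/t)\le\ln2+\ln(b/t)$, after which it remains to bound $(t/b)\ln b-\ln t$. On $[1,b]$, this function is convex, with endpoint values $(\ln b)/b\le1/e$ and $0$. On $(0,1)$, it is at most $1/e+\ln(1/t)\le1/e+1/(et)$.

By (2), the left side of (9) has mean $\ln b-J_{1/b}(f)$. Also $\mathbb E[1/t]\le1$ and $\ln2+2/e<3/2$. Taking expectations in (9) completes the proof. ∎

## E PROOFS OF THE UPPER BOUNDS

### E.1 THEOREM 1

Apply Lemma 1 to an index attaining $\mathrm{OPT}(z)$, with $S$ the whole space. It gives an admissible $f$ with $J_0(f)\le\beta(\mathrm{OPT}(z)+\theta)$. Since $\Psi$ is increasing, Lemmas 2 and 3 complete the proof. ∎

### E.2 THEOREM 2

Take an index attaining $R=\mathrm{REC}(z,b_0)$. Let $S$ be the event that $B$ is among the $b_0$ heaviest buckets of $X$, with ties broken in a fixed way. Then $\Pr(S)=R$ and $\mathbb E[\mathbf 1_S/m]\le b_0$. Jensen's inequality gives $\mathbb E[\mathbf 1_S\ln(1/m)]\le R\ln(b_0/R)$.

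Take $f$ from Lemma 1. In the denominator of (2), discard $\varepsilon f_Y$ on $S$ and discard $q_X$ off $S$. Since $\theta+2R\ln(1/R)\le\ln2+2/e<3/2$,

$$J_{1/b}(f)\le\beta(R\ln b_0+3/2)+(1-R)\ln b.$$

Lemma 2 adds at most $1/2$. Lemma 3 then gives the claim, because $3\beta/2+2\le4\beta$. ∎

### E.3 COROLLARY 1

Use $\lambda=1/2$ and $T=\lceil4\ln N\rceil$. Since $\ln2+1/4<1$ and $\beta\ge1$, Theorem 1 gives

$$\mathbb E\,\mathrm{APE}\le\Psi\big(\beta(\mathrm{OPT}(z)+1)\big).\tag{10}$$

(a) Take $w=\lfloor z^\alpha\rfloor$. Then $\beta\to\alpha/(\alpha-1)$ as $z\to\infty$. Also $\Psi(t)\le(1+\delta')t+1/\delta'$ for every $\delta'>0$. This proves the claim for $z$ above a threshold depending on $\alpha$ and $\delta$. Below it, return singleton buckets, whose APE is at most $\mathrm{OPT}(z)+\ln z$ by (1).

(b) For each $j=3,\dots,7N$, run SCI with $w=jz$. List its buckets consecutively and cut the list into blocks of $z$ items. Return the result with the least APE.

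Since $\Delta\le1+\ln N$, the value $j=\lceil2e^\Delta\rceil$ is among those tried. For it, $\beta\le1+(\ln2z)/\Delta$, so (10) is at most $\Psi(\mathrm{OPT}(z)+1+\Delta)$. By (1), cutting adds at most $\ln(j+1)\le\Delta+\ln4$. Finally, $\mathrm{OPT}(z)\le\Delta^2/\ln2$, so the logarithmic term in $\Psi$ is $O(\ln(2+\Delta))$. ∎

### E.4 THEOREM 3

For each $w<N$, train SCI with the parameters of (10). APE is at most $\ln N$. By Markov's inequality, one assignment exceeds its expected APE by at most $1$ with probability at least $1/(1+\ln N)$. Let $I_w$ be the best of $\lceil2(1+\ln N)\ln N\rceil$ independent assignments, and let $I_N$ be the one-bucket index. With probability at least $1-1/N$,

$$\mathrm{APE}(I_w)\le\Psi\big(\beta(\mathrm{OPT}(z)+1)\big)+1\quad\text{for all }2z<w\le N.\tag{11}$$

We combine these indices by the standard doubling argument. For $j\ge0$, let $w_j$ be the least $w$ with $\mathrm{APE}(I_w)\le2^j$. Sort the items lexicographically by $(I_{w_0}(y),I_{w_1}(y),\dots)$, ending at the first $j$ with $2^j\ge\ln N$.

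Given $w$, take the least $j\ge0$ with $\mathrm{APE}(I_w)\le2^j$. Then $w_j\le w$. The first $j+1$ coordinates therefore define an index whose buckets are intervals of at most $w$ items. By subadditivity of entropy, its APE is at most

$$2^{j+1}-1\le\max\{1,\,4\,\mathrm{APE}(I_w)\}.$$

Each of these intervals meets at most two blocks of length $w$. Now apply (1) and (11). ∎

## F PROOF OF THEOREM 4

We add many planted subhypergraphs of our own to the input. A good index must uncover a constant fraction of them. By symmetry, it then uncovers the unknown one with constant probability.

### F.1 PARAMETERS

By the assumption on $\kappa$, we can choose $0<\gamma<1/\max\{\alpha,2\}$ with $\kappa(1-\gamma)<1$. Choose $a\in(0,1/2)$ so that $\eta=1-\alpha\gamma(1+a)$ is positive. Then choose $a'\in(0,a)$ with $\kappa(a-\gamma a')<a$.

For part (a), take $c>0$ with $\kappa(a-\gamma a')\le(1-12c)a$, and set $\delta=ca/2$. For part (b), set $c=\delta/11$. Fix an integer $r\ge6$ with $\eta cr\ge3$. Put

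$$z=\lceil n^{\gamma(1+a')}\rceil,\qquad b_0=\lceil2n^{a-\gamma a'}\ln n\rceil,\qquad M=\lceil n^{1+a-\gamma(1+a')}\ln n\rceil.$$

For large $n$, we have $z^\alpha\le n^{1-\eta}$.

### F.2 THE TEST

A *patch* is generated by selecting each vertex independently with probability $n^{\gamma-1}$, and then including each $r$-set of selected vertices independently with probability $(p_1-p_0)/(1-p_0)$. A planted input has the law of $G_0\cup F_1$, where $G_0$ is null and $F_1$ is an independent patch.

A *core* is a nonempty set of edges, each of which has at least $3cr$ vertices lying in other edges of the set. We can decide whether a set contains a core by repeatedly deleting an edge that violates this condition.

Given a hypergraph $G$, the test proceeds as follows.

1. Draw independent patches $F_2,\dots,F_M$, and form $\mathcal H=G\cup F_2\cup\dots\cup F_M$.
2. Build the uniform dataset whose items are the edges of $\mathcal H$, listed lexicographically, and whose queries are its non-isolated vertices. The positive items of a vertex are the edges containing it.
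3. Run the assumed algorithm for its polynomial time bound. Accept if it returns an index of capacity $z^\alpha$ in which some bucket $B$ has a core inside $B\cap G$.

### F.3 THE PLANTED DATASET

In the planted case, the following hold simultaneously with probability $1-o(1)$. Each follows from Chernoff's bound and a union bound, since all the means grow polynomially in $n$.

- Every patch has $(1+o(1))n^\gamma$ vertices, each of degree $(1+o(1))n^{\gamma a'}/(r-1)!$ in that patch.
- Every vertex lies in $(1+o(1))n^{a-\gamma a'}\ln n$ patches and in $O(n^a)$ edges of $G_0$.

With probability $1-o(1)$, no edge occurs twice among $G_0,F_1,\dots,F_M$, because the expected number of repetitions is $O(n^{4-r})$. Consequently, every patch has $(1+o(1))z/r!$ edges, every vertex has degree $(1+o(1))d$ with $d=n^a\ln n/(r-1)!$, and $N=(1+o(1))nd/r\le n^2$.

Use each patch as a bucket, and make the edges of $G_0$ singletons. Each query then has all but $O(1/\ln n)$ of its mass in at most $b_0$ buckets. Hence

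$$\mathrm{OPT}(z)\le(a-\gamma a'+o(1))\ln n,\qquad \mathrm{REC}(z,b_0)\ge1-o(1).\tag{12}$$

### F.4 OVERLAPS COME FROM SINGLE PATCHES

For a set $B$ of edges covering the vertex set $V(B)$, define its *deficiency* as $\operatorname{def}(B)=r|B|-|V(B)|$. We claim that, with probability $1-o(1)$, every $B\subseteq\mathcal H$ with $|B|\le n^{1-\eta}$ satisfies

$$\operatorname{def}(B)\le cr|B|+\sum_{i=1}^M\operatorname{def}(B\cap F_i).\tag{13}$$

Replace the edges of $G_0$ by the same number of independent uniform $r$-sets. These are distinct with probability $1-o(1)$, so the law changes by $o(1)$ in total variation. Call each patch, and each edge of $G_0$, a *piece*. Applying an independent uniform permutation of the vertices to each piece preserves the joint law. Condition on the pieces before these permutations. With probability $1-o(1)$, they have at most $n^2$ edges in total.

Fix a set $B$ of $j\le n^{1-\eta}$ of these edges. A *slot* is a pair consisting of a piece and a vertex covered by the edges of $B$ in that piece. There are $rj-\sum_i\operatorname{def}(B\cap F_i)$ slots. Reveal their images one at a time. Each image is uniform over at least $n-rj$ vertices, so it repeats an earlier image with conditional probability at most $rj/(n-rj)\le2rn^{-\eta}$.

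The number of repeats is exactly $\operatorname{def}(B)-\sum_i\operatorname{def}(B\cap F_i)$. It exceeds $crj$ with probability at most $2^{rj}(2rn^{-\eta})^{crj}$. There are at most $n^{2j}$ choices of $B$. Since $\eta cr\ge3$, the total failure probability is at most

$$\sum_{j\ge1}\big(n^2\,2^r(2r)^{cr}n^{-\eta cr}\big)^j=o(1).$$

This proves (13).

### F.5 THE NULL CASE

The same argument without patches shows that, with probability $1-o(1)$, every set $C$ of at most $n^{1-\eta}$ edges of a null input has $\operatorname{def}(C)\le cr|C|$. A core $C$, however, has

$$\operatorname{def}(C)=\sum_{v\in V(C)}(\deg_Cv-1)\ge\frac12\sum_{v:\,\deg_Cv\ge2}\deg_Cv\ge\frac32cr|C|.$$

Thus the test accepts a null input with probability $o(1)$.

### F.6 THE PLANTED CASE

Suppose that the events of F.3 and F.4 hold and that the algorithm succeeds. This has probability at least $1/2-o(1)$. Call a vertex–edge incidence $(v,e)$ *shared* if another edge containing $v$ lies in the bucket of $e$. Let $\sigma$ be the fraction of the $rN$ incidences that are shared.

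In part (a), each unshared incidence $(v,e)$ contributes $(\ln\deg v)/(n\deg v)$ to APE, so $\mathrm{APE}\ge(1-\sigma-o(1))a\ln n$. By (12) and the choice of $c$ and $\delta$, the algorithm achieves $\mathrm{APE}\le(1-11c+o(1))a\ln n$.

In part (b), any $b=\lfloor b_0^\kappa\rfloor$ buckets contain at most $b$ unshared incidences of a given vertex. Since $b=o(d)$, we get $11c=\delta\le\mathrm{Rec}_b\le\sigma+o(1)$.

In both cases, $\sigma\ge11c-o(1)$.

Call patch $i$ *exposed* if the output has capacity $z^\alpha$ and $B\cap F_i$ contains a core for some bucket $B$. Let $\varphi$ be the fraction of exposed patches. A set $C$ without a core can be emptied one edge at a time, with each deletion lowering its deficiency by less than $3cr$. Hence $\operatorname{def}(C)\le3cr|C|$ for such a set.

Use this bound in (13) for unexposed patches, and use $\operatorname{def}(C)\le r|C|$ for exposed ones. All patches have asymptotically equal size, so summing over the buckets gives

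$$\sigma rN\le2\sum_B\operatorname{def}(B)\le2\,(c+3c+\varphi+o(1))\,rN.$$

Therefore $\varphi\ge c$ for large $n$. Unconditionally, $\mathbb E\varphi\ge c/2-o(1)$.

The algorithm sees only $\mathcal H$, which is a symmetric function of the independent, identically distributed patches $F_1,\dots,F_M$. So $F_1$ is exposed with probability $\mathbb E\varphi$. Since $F_1\subseteq G$, the test accepts whenever this happens. Its advantage is at least $c/2-o(1)$, contradicting Conjecture 1. ∎

## G PROOF OF PROPOSITION 1

(a) Let the items form a $z\times z$ grid, and let the queries be all $(z-1)$-subsets of single rows. Indexing by rows has APE $0$. Indexing by columns has APE $\ln(z-1)$. Under the column index, every query of an item gives mass $1/(z-1)$ to that item's own column. Every other column receives at most this mass from each of those queries, and receives zero from one of them. The current token is thus the unique greedy choice.

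(b) Write $z=2^L$, and let the items be $[w]\times\{0,1\}^L$. The queries are all sets $\{i,i'\}\times C$, where $i\ne i'$ and $C$ is one of the $3^L$ subcubes. Indexing by the first coordinate has capacity $z$ and APE $\ln2$.

Here $Y$ is uniform. Given $Y$, the query selects a uniform partner for the first coordinate and reveals each bit independently with probability $2/3$. We show by induction that every node in the first $L$ rounds is split on a single free bit.

Consider a node obtained by fixing fewer than $L$ bits, and condition on $Y$ lying in it. The walk $P$ of this conditional dataset is a tensor product. Each free bit contributes the eigenvalues $1$ and $2/3$. The nontrivial eigenvalues of the first coordinate equal $\frac12-\frac1{2(w-1)}\in[0,\frac12)$.

A balanced split is a mean-zero function $s$ with values $\pm1$. It increases APE by the probability of the node times $H(s(Y)\mid X)$. The standard inequality $H_2(t)\ge4t(1-t)\ln2$ gives

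$$H(s(Y)\mid X)\ge\big(1-\langle s,Ps\rangle\big)\ln2\ge\tfrac13\ln2.$$

A single free bit attains this bound. Conversely, equality forces $s$ to be a linear combination of the free bits, written as signs. Since $s^2=1$, only one coefficient can be nonzero. This completes the induction.

After $L$ rounds, the buckets have $w$ items and the APE is $\frac L3\ln2=\frac13\ln z$. Earlier layers have larger buckets, and refinement cannot decrease APE. ∎
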